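\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}

\title{The Minimax Regret of Contextual Multi-group Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual multi-group estimation. Here $T$ individuals with $d$-dimensional contexts arrive one at a time, and each must be assigned to one of $K$ arms, so that $K$ linear models with unknown noise levels are all estimated accurately. Existing algorithms choose the arm without looking at the current context. We determine the minimax regret up to constant factors, for the actual mean squared errors and every $p$-norm of them. For well-conditioned contexts, comparable noise levels and $T\gtrsim Kd\log T$, the optimal relative regret is of order
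\[
\frac KT+\min\Big\{\frac{Kd}{T},\ \frac{K^2d^3}{T^2}\Big\},
\]
whereas the best policy that ignores the current context has regret of order $Kd/T$. The result has three parts. First, we give an online assignment rule that balances the Gram matrices of all arms. Second, we combine it with variance estimation and a one-step estimator to obtain an efficient algorithm for subgaussian noise. Third, we prove matching lower bounds for all policies and all estimators. Thus the current context starts to help at $T\asymp Kd^2$, and from $T\asymp Kd^3$ on it removes the dimension from the regret.
\end{abstract}

\section{Introduction}
We study how to divide a stream of individuals among several arms when each arm has its own linear model and all the models must be learned. A trial that estimates how the response to each treatment depends on a patient's covariates is the standard example. Noisier arms should receive more individuals, but the noise levels are unknown. Without contexts this is multi-group mean estimation, and the only decision is how many samples each arm gets.

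With contexts, the decision maker can also choose \emph{which} individuals each arm gets. We ask how much this choice is worth, and what regret is optimal when it is available.

\paragraph{Literature Review.}
The mean estimation problem was studied by \citet{antos}, \citet{carpentier} and \citet{aznag23,aznag26}. The closest works are the two on the contextual problem. \citet{riquelme} assume Gaussian contexts and Gaussian noise, and bound the excess of the largest mean squared error over the best static allocation by $O(T^{-3/2})$. \citet{wei} allow bounded contexts and subgaussian noise, and obtain $O(T^{-2}\log T)$ with an exploration-free algorithm. Their bound concerns a surrogate objective that depends only on the sample counts and is asymptotically at least twice the true error. Both algorithms deliberately ignore the current context, so that the contexts of each arm stay independent. We know of no earlier lower bound for adaptive policies that reflects the dimension, and of no regret bound in this problem for a policy that uses the current context. Appendix~\ref{app:related} discusses further work and the sources of our tools.

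\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, gives the minimax regret in the number of arms, the dimension, the conditioning of the contexts and the horizon, with no logarithmic gap. It does so both for general policies and for those that ignore the current context. First, we turn an online discrepancy walk into an assignment rule for any number of arms and any proportions. Second, we give an algorithm that needs neither the variances nor the context distribution, and we bound its whole mean squared error matrix. Third, we prove the lower bounds. They show that every policy of the kind used so far wastes order $Kd$ samples in the worst case, while order $K$ is attainable on long horizons.

\section{Problem Setup}\label{sec:setup}
There are $K\ge2$ arms and $T\ge3$ rounds. The contexts $c_1,\dots,c_T\in\R^d$ are i.i.d., and $\Sigma=\E[c_1c_1^\top]$. In round $t$ the decision maker sees $c_t$, chooses an arm $k_t$, and observes
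\[
X_t=\beta_{k_t}^\top c_t+\eta_{k_t,t}.
\]
The noises are independent of each other and of the contexts. Those of arm $k$ have a common law with mean zero and variance $\sigma_k^2>0$. A \emph{policy} $\pi$ consists of a possibly randomized rule for choosing the arms and arbitrary final estimates $\hat\beta_1,\dots,\hat\beta_K$. It is \emph{blind} if $k_t$ is chosen before $c_t$ is seen. A blind policy may still use all past contexts and observations. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{assumption}\label{ass}
For known $L\ge d$ and $\kappa\ge1$:
(a) $\|c_t\|\le1$ and $\Sigma\succeq I/L$;
(b) $\E e^{s\eta_{k,t}}\le e^{\kappa^2\sigma_k^2s^2/2}$ for all real $s$;
(c) $\|\beta_k\|\le\sigma_kT^3$.
\end{assumption}

Part (a) is the context assumption of \citet{wei} after rescaling, with $L=R^2/\lambda_{\min}(\Sigma)$ for contexts of norm at most $R$. Well-conditioned contexts have $L\asymp d$; for the uniform law on a centered cube, $L=3d$. Part (b) holds with $\kappa=1$ for strictly subgaussian noise. Some bound like (c) is needed because the contexts may fail to span $\R^d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa$.

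For $p\in[1,\infty]$ the objective is
\[
R_p(\pi)=\Big\|\big(\E\|\hat\beta_k-\beta_k\|^2\big)_{k=1}^K\Big\|_p .
\]
The case $p=1$ is the contextual objective of \citet{wei}. As in \citet{antos} and \citet{riquelme}, the expectation is taken before the norm. Let $q=2p/(p+1)$, with $q=2$ for $p=\infty$, and set
\[
\lambda_k=\frac{\sigma_k^q}{\sum_j\sigma_j^q},\qquad n_k^*=\lambda_kT,\qquad G_k=\sum_{t:\,k_t=k}c_tc_t^\top,\qquad G=\sum_kG_k .
\]
For a fixed design, least squares has error $\sigma_k^2\Tr G_k^{-1}$. The total $G$ does not depend on the policy, and the best way to split it is explicit.

\begin{proposition}\label{prop:opt}
If $V_1,\dots,V_K$ are positive definite with sum $V$, then
\[
\big\|(\sigma_k^2\Tr V_k^{-1})_{k=1}^K\big\|_p\ge\|\sigma\|_q^2\,\Tr V^{-1},
\]
with equality when $V_k=\lambda_kV$ for all $k$.
\end{proposition}

Our benchmark is therefore an oracle that knows the variances and can split $G$ exactly. To exclude the exponentially unlikely event that $G$ is nearly singular, let $G^-=G^{-1}$ if $G\succeq I$ and $G^-=0$ otherwise. The (relative) regret is
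\[
\Reg(\pi)=\frac{R_p(\pi)}{\|\sigma\|_q^2\,h}-1,\qquad h=\E\Tr G^- .
\]
One can read $T\cdot\Reg(\pi)$ as the number of wasted samples.

\subsection{The minimax regret}
\begin{theorem}\label{thm:main}
Let $d\ge2$, $L\ge2d$, $p\in[1,\infty]$ and $T\ge CKL\log T$, for a large enough constant $C$. With suprema over all instances that satisfy Assumption~\ref{ass} and have $\sigma_k\in[1,2]$,
\[
\inf_\pi\sup\Reg(\pi)\asymp\frac KT+\min\Big\{\frac{KL}T,\frac{K^2dL^2}{T^2}\Big\},
\qquad
\inf_{\pi\ \mathrm{blind}}\sup\Reg(\pi)\asymp\frac{KL}T .
\]
The first rate is unchanged if policies are shown all $T$ contexts in advance.
\end{theorem}

For $L\asymp d$, the optimal number of wasted samples has the following order.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $T\le Kd^2$ & $Kd^2\le T\le Kd^3$ & $T\ge Kd^3$\\
\midrule
Blind policies & $Kd$ & $Kd$ & $Kd$\\
All policies & $Kd$ & $K^2d^3/T$ & $K$\\
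\bottomrule
\end{tabular}
\end{center}
The range $[1,2]$ only fixes a class for the minimax statement. Our upper bound, Theorem~\ref{thm:upper}, also covers very unequal variances.

\section{Balanced Assignment Algorithm}\label{sec:round}
We first suppose that target proportions $x=(x_1,\dots,x_K)$ are given, and try to keep $G_k$ close to $x_kG$. Independent assignment leaves an imbalance that grows like $\sqrt T$. To keep it bounded we use the Gaussian triplet walk.

\begin{theorem}[Theorem 1 in \citealp{adenali}]\label{thm:walk}
There is an online randomized algorithm that, for any fixed sequence $v_1,v_2,\dots$ of vectors of Euclidean norm at most one, chooses signs $\varepsilon_i\in\{-1,1\}$ such that every prefix sum $\sum_{i\le N}\varepsilon_iv_i$ is a sum of three (dependent) standard Gaussian vectors. It runs in linear time.
\end{theorem}

Algorithm~\ref{alg:round} rounds $x$ to a basis vector one binary digit at a time, with a separate walk for each digit. Below, $e_k$ and $e_{t,k}$ are the standard basis vectors of $\R^K$ and $\R^{N\times K}$.

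\begin{algorithm}[ht!]
\caption{Balanced assignment}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input:} number of rounds $N$; probability vector $x$ with entries in $2^{-J}\mathbb Z$
\State Start $J$ independent copies of the walk of Theorem~\ref{thm:walk} in $\R^{K\times d\times d}\times\R^{N\times K}$
\For{$t=1,\dots,N$}
\State Observe $c_t$ and set $x_t^{(J)}=x$
\For{$j=J,\dots,1$}
\State Set $x_t^{(j-1)}=x_t^{(j)}$, and split the arms with $2^jx^{(j)}_{t,k}$ odd into consecutive pairs
\For{each pair $(k,l)$}
\State Give $\big(\frac12(e_k-e_l)\otimes c_tc_t^\top,\ \frac1{\sqrt2}e_{t,k}\big)$ to walk $j$ and receive a sign $\varepsilon$
\State Add $\varepsilon2^{-j}(e_k-e_l)$ to $x_t^{(j-1)}$
\EndFor
\EndFor
\State Choose the arm $k_t$ with $x_t^{(0)}=e_{k_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

The integers $2^jx^{(j)}_{t,k}$ sum to $2^j$, so an even number of them are odd and the pairing exists. Each $x_t^{(j)}$ is a probability vector with entries in $2^{-j}\mathbb Z$, so $x_t^{(0)}$ is a basis vector.

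\subsection{Analysis of Algorithm~\ref{alg:round}}
\begin{theorem}\label{thm:round}
Fix $c_1,\dots,c_N$ in the unit ball and an arm $k$. Let $\xi_t=\one\{k_t=k\}-x_k$. Then $\E\xi_t=0$, and the following hold.
\begin{itemize}
\item[(a)] $\E\langle A,\sum_t\xi_tc_tc_t^\top\rangle^2\le12\|A\|_F^2$ for every $d\times d$ matrix $A$.
\item[(b)] $\E(\sum_ta_t\xi_t)^2\le18x_k\sum_ta_t^2$ for all real $a_1,\dots,a_N$.
\item[(c)] Let $A_t$ be $d'\times d'$ matrices with $0\preceq A_t\preceq aI$. If $b\ge x_k\|\sum_tA_t\|$ and $0<\theta\le b/(441a)$, then
\[
\PP\Big(\Big\|\sum_t\xi_tA_t\Big\|>21\sqrt{ab\theta}\Big)\le2d'Je^{-\theta}.
\]
\end{itemize}
\end{theorem}

The bound in (a) does not depend on $N$, $K$ or $x$. Parts (b) and (c) say that the rule is essentially never worse than independent assignment, even for an arm with small $x_k$. This is why one algorithm will serve all three regimes.

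\section{General Case}\label{sec:general}
We now let the variances be unknown. As \citet{wei} observe, every arm needs many samples anyway, so the variances can be learned from samples that the oracle would also take. Contexts add a constraint. If the proportions change much between two long phases, then the sampling differences between those phases unbalance the Gram matrices. We therefore keep the first phase very short.

For phase $s\in\{1,2\}$, regress the observations of arm $k$ from that phase alone on their contexts. Let $\hat\sigma_{k,s}^2$ be the residual sum of squares divided by the residual degrees of freedom. Set $\hat\lambda^{(s)}_k=\hat\sigma_{k,s}^q/\sum_j\hat\sigma_{j,s}^q$, and use the uniform vector if this is undefined. Let $J=\lceil\log_2T\rceil$. For a probability vector $x$, let $[x]$ be a probability vector obtained by rounding each entry up or down to $2^{-J}\mathbb Z$, by a fixed rule.

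\begin{algorithm}[ht!]
\caption{Context-aware allocation}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $q$, and $m=\lceil C_1(L+\log T)\rceil$. Set $T_2=\lceil(T-Km)/2\rceil$ and $T_3=T-Km-T_2$
\State \textbf{Phase 1: Pilot}
\State Play each arm $m$ times in a fixed order
\State \textbf{Phase 2: Balance at rough proportions}
\State Run Algorithm~\ref{alg:round} for $T_2$ rounds with $x=[\hat\lambda^{(1)}]$
\State \textbf{Phase 3: Balance at corrected proportions}
\State Set $x'=[(T\hat\lambda^{(2)}-m\one-T_2x)/T_3]$, or $x'=x$ if the vector in brackets has a negative entry
\State Run a fresh copy of Algorithm~\ref{alg:round} for $T_3$ rounds with $x'$, and set $y=(m\one+T_2x+T_3x')/T$
\State \textbf{Output:} if the Phase 3 Gram matrix of arm $k$ is not $\succeq I$, return $\hat\beta_k=0$. Otherwise let $\tilde\beta_k$ be the least squares estimate from Phase 3, and return
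\[
\hat\beta_k=\tilde\beta_k+(y_kG)^{-1}\sum_{t\le T-T_3:\ k_t=k}c_t\big(X_t-c_t^\top\tilde\beta_k\big).
\]
\end{algorithmic}
\end{algorithm}

With $G_k$ in place of $y_kG$, the output would be ordinary least squares. The advantage of $y_kG$ is that it depends on the noise only through the scalar $y_k$, which lets us handle non-Gaussian noise. The \emph{blind version} of Algorithm~\ref{alg:main} passes zero vectors to Algorithm~\ref{alg:round} in place of the contexts. Define
\[
\delta(n)=\frac1n+\min\Big\{\frac Ln,\frac{dL^2}{n^2}\Big\},\qquad \bar n_k=\min\Big\{n_k^*,\frac TK\Big\},\qquad n^*_{\min}=\min_kn_k^* .
\]

\begin{theorem}\label{thm:upper}
There are constants $C_0,C_1,C$ such that, under Assumption~\ref{ass} and if $n^*_{\min}\ge C_0L\log T$, Algorithm~\ref{alg:main} satisfies for every $k$
\[
\E\big[(\hat\beta_k-\beta_k)(\hat\beta_k-\beta_k)^\top\big]\preceq\big(1+C\delta(\bar n_k)\big)\frac{\sigma_k^2}{\lambda_k}\,\E G^- .
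\]
In particular $\Reg\le C\delta(n^*_{\min})$. For the blind version the same holds with $L/n$ in place of $\delta(n)$.
\end{theorem}

Since this is a matrix inequality, it also bounds the prediction error at every fixed context, and it is preserved by linear changes of coordinates. This allows a direct comparison with \citet{riquelme}.

\begin{corollary}\label{cor:gauss}
Let the contexts be $\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$ known. Assume part (b) of Assumption~\ref{ass} and $\|\Sigma_0^{1/2}\beta_k\|\le\sigma_kT^2$. Take $p=\infty$ and $L=C(d+\log T)$, and suppose $n^*_{\min}\ge C_0L\log T$. Then there is a policy with
\[
\max_k\E\|\Sigma_0^{1/2}(\hat\beta_k-\beta_k)\|^2\le\big(1+C\delta(n^*_{\min})\big)\frac{d\|\sigma\|_2^2}{T-d-1}.
\]
\end{corollary}

The static oracle of \citet{riquelme}, which knows the variances, has error $d\|\sigma\|_2^2/(T-K(d+1))$. For a fixed instance, the corollary improves their $O(T^{-3/2})$ excess error to $O(T^{-2})$. If $\sigma_k\in[1,2]$, $d\ge\log T$ and $T/(Kd^2)$ exceeds a large constant, the excess is negative: the policy beats that oracle.

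\section{Lower Bounds}\label{sec:lower}
For a context law $P$, let $\Reg^*(\pi,P)$ be the supremum of $\Reg(\pi)$ over instances with this law, Gaussian noise, $\sigma_k\in[1,2]$ and $\|\beta_k\|\le T^3$. For $d\ge2$ and $L\ge2d$, define a law $P_0$ as follows. With probability $2d/L$ the context is $(e_i+e_j)/2\in\R^d$, with $i,j$ independent and uniform on $\{1,\dots,d\}$. Otherwise it is zero. Then $\Sigma=(I+\one\one^\top/d)/L$.

\begin{theorem}\label{thm:lower}
Let $T\ge CKL\log T$ for a large enough absolute constant $C$, and let $p\in[1,\infty]$.
\begin{itemize}
\item[(a)] If $P$ is supported in the unit ball and $I/L\preceq\Sigma\preceq2I/L$, every policy has $\Reg^*(\pi,P)\gtrsim K/T$.
\item[(b)] Every policy has $\Reg^*(\pi,P_0)\gtrsim\min\{KL/T,\,K^2dL^2/T^2\}$.
\item[(c)] Every blind policy has $\Reg^*(\pi,P_0)\gtrsim KL/T$.
\item[(d)] Let $d\ge4$ and let $P$ be the law of $z/\sqrt L$, where $\|z\|^2\le L$ and $z$ has independent centered coordinates of variance one. Every policy has $\Reg^*(\pi,P)\gtrsim\min\{d/T,\,d^3/T^2\}$.
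\end{itemize}
Parts (a) and (b) also hold for policies that are shown all contexts in advance.
\end{theorem}

The four bounds have different causes. Part (a) is the cost of learning the variances. Part (b) arises because an individual cannot be split between arms. Part (c) holds because a blind policy can steer $G_k$ only in the direction $\Sigma$. Part (d) holds because each arrival adds imbalance in about $d^2$ directions, and one choice of arm can remove only a little of it. Together with (a), it shows that for bounded $K$ the same three regimes occur for ordinary continuous contexts, such as the uniform law on a cube.

\section{Conclusion and Discussions}
We have found the minimax regret of contextual multi-group estimation, with and without access to the current context. For well-conditioned contexts the two rates differ by a factor that grows from a constant at $T\asymp Kd^2$ to order $d$ at $T\asymp Kd^3$. Several questions remain. Our constants are large, and we do not treat horizons below $KL\log T$. The dependence on $K$ is sharp in the worst case, but we have not determined it for each fixed context law. Finally, if the noise variance depends on the context, then Proposition~\ref{prop:opt} no longer describes the oracle, and a different benchmark is needed.

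\appendix
\section{Related Work}\label{app:related}
\subsection{Adaptive Allocation}
Our model and the exploration-free viewpoint are those of \citet{wei}. Using three stages to keep the cost of an unknown variance bounded goes back to \citet{hall}. Correcting a preliminary estimate by a weighted sum of residuals is a standard device for adaptively collected data; see \citet{deshpande}. \citet{fontaine} study a different design problem, with one regression vector and covariates chosen by the learner.

\subsection{Covariate Balance}
Sequential covariate balancing has a long history in the estimation of treatment effects; see \citet{atkinson}, \citet{bhat} and, for growing dimension, \citet{tao}. Appending a fresh unit coordinate to each vector, so that balance costs little randomness, is an idea of \citet{harshaw}. The closest predecessor of Algorithm~\ref{alg:round} is the online design of \citet{arbour}, which allows several treatments and unequal probabilities at the price of logarithmic factors.

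\subsection{Discrepancy}
Theorem~\ref{thm:walk} builds on \citet{als} and \citet{lss}, and makes the guarantee of \citet{krr} efficient. Rounding one binary digit at a time is the method of \citet{lsv}, and pairing coordinates to preserve a sum appears in \citet{doerr}. Theorem~\ref{thm:round} combines these ideas. The proof of Theorem~\ref{thm:lower}(d) is a drift argument of the kind used in online balancing of random vectors \citep{bansal}, and that of Theorem~\ref{thm:lower}(a) uses Assouad's method \citep{tsybakov}.

\section{Concentration Inequalities}
We use three standard results. The first two are from Chapters 6 and 4 of \citet{tropp}. For independent centered symmetric $d'\times d'$ matrices with $\|Y_t\|\le R$ and $\|\sum_t\E Y_t^2\|\le v$,
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_tY_t\Big\|\ge s\Big)\le2d'\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
\end{equation}
For fixed symmetric $d'\times d'$ matrices $A_t$ and independent standard normal $g_t$,
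\begin{equation}\label{eq:series}
\E\Tr\exp\Big(\sum_tg_tA_t\Big)\le d'\exp\Big(\tfrac12\Big\|\sum_tA_t^2\Big\|\Big).
\end{equation}
The third is a case of the Hanson--Wright inequality \citep{rv}. If $\eta$ has independent centered $\kappa$-subgaussian coordinates of variance one, and $\Pi$ is an orthogonal projection of rank $\nu\ge1$, then
\begin{equation}\label{eq:hw}
\PP\big(|\eta^\top\Pi\eta/\nu-1|>s\big)\le2\exp\big(-\nu\min\{s,s^2\}/C\big).
\end{equation}

\section{Proof of Section~\ref{sec:setup}}
\subsection{Proof of Proposition~\ref{prop:opt}}
Let $\ell\in\R_+^K$. By the definition of $q$, the ratio $\|\ell\|_p/\|\sigma\|_q^2$ is the $L^p$ norm of $k\mapsto\lambda_k\ell_k/\sigma_k^2$ under the probability weights $\lambda_k$. Hence
\begin{equation}\label{eq:holder}
\frac{\|\ell\|_p}{\|\sigma\|_q^2}\ge\sum_k\frac{\lambda_k^2\ell_k}{\sigma_k^2},
\end{equation}
with equality if $\lambda_k\ell_k/\sigma_k^2$ is constant. Put $S_k=V_k-\lambda_kV$. Multiplying out verifies that
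\[
\lambda_k^2V_k^{-1}=\lambda_kV^{-1}-V^{-1}S_kV^{-1}+V^{-1}S_kV_k^{-1}S_kV^{-1}.
\]
Since $\sum_kS_k=0$, summing and taking traces gives
\begin{equation}\label{eq:identity}
\sum_k\lambda_k^2\Tr V_k^{-1}\ge\Tr V^{-1}+\|V\|^{-2}\sum_k\Tr(S_kV_k^{-1}S_k).
\end{equation}
The last sum is nonnegative. Apply \eqref{eq:holder} with $\ell_k=\sigma_k^2\Tr V_k^{-1}$. Both inequalities are equalities when $V_k=\lambda_kV$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
If $\sigma_k\in[1,2]$ for all $k$, then $n^*_{\min}\ge T/(4K)$, so Theorem~\ref{thm:upper} gives both upper bounds. Parts (a)--(c) of Theorem~\ref{thm:lower}, applied to $P_0$, give the lower bounds and the last statement. \qed

\section{Proof of Section~\ref{sec:round}}
\subsection{Proof of Theorem~\ref{thm:round}}
Let $\mathcal G_j$ be generated by the randomness of walks $j+1,\dots,J$. Let $O_j$ be the set of rounds in which $2^jx^{(j)}_{t,k}$ is odd, and put $\varepsilon_{t,j}=2^j(x^{(j-1)}_{t,k}-x^{(j)}_{t,k})$. This is a sign for $t\in O_j$ and zero otherwise, and
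\[
\xi_t=\sum_{j=1}^J2^{-j}\varepsilon_{t,j},\qquad \one\{t\in O_j\}\le2^jx^{(j)}_{t,k}.
\]
Given $\mathcal G_j$, the input of walk $j$ is a fixed sequence of vectors of norm at most one. By Theorem~\ref{thm:walk} and Jensen's inequality, its signed sum $Z$ is conditionally centered and satisfies $\E[F(Z)\mid\mathcal G_j]\le\E F(3g)$ for every convex $F$, where $g$ is standard Gaussian.

For $t\in O_j$, the variables $\varepsilon_{t,j}/\sqrt2$ are distinct coordinates of $Z$, up to signs determined by $\mathcal G_j$. So they are conditionally centered, and for convex $F$,
\begin{equation}\label{eq:cx}
\E\big[F\big((\varepsilon_{t,j})_{t\in O_j}\big)\mid\mathcal G_j\big]\le\E F(\sqrt{18}\,g).
\end{equation}
As $\varepsilon_{t,j}$ is $\mathcal G_{j-1}$-measurable, different levels are uncorrelated. Also $\E x^{(j)}_{t,k}=x_k$ and $\E\xi_t=0$.

(a) The $k$-th matrix block of $Z$ is $\frac12\sum_t\varepsilon_{t,j}c_tc_t^\top$. So level $j$ contributes at most $36\cdot4^{-j}\|A\|_F^2$ to the second moment, and these bounds sum to at most $12\|A\|_F^2$.

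(b) By \eqref{eq:cx}, level $j$ contributes at most $18\cdot4^{-j}\sum_ta_t^2\,\PP(t\in O_j)\le18\cdot2^{-j}x_k\sum_ta_t^2$. Sum over $j$.

(c) Let $\Psi_j=\sum_tx^{(j)}_{t,k}A_t$. Then $\Psi_{j-1}-\Psi_j=2^{-j}\sum_{t\in O_j}\varepsilon_{t,j}A_t$ and $\sum_{t\in O_j}A_t^2\preceq2^ja\Psi_j$. The function $\Tr\exp$ is convex. On the $\mathcal G_j$-measurable event $\|\Psi_j\|\le2b$, \eqref{eq:cx} and \eqref{eq:series} therefore give
\[
\E\big[\Tr e^{s(\Psi_{j-1}-\Psi_j)}\mid\mathcal G_j\big]\le d'\exp\big(18\cdot2^{-j}abs^2\big)\qquad(s\in\R).
\]
By Chernoff's bound,
\[
\PP\big(\|\Psi_j\|\le2b,\ \|\Psi_{j-1}-\Psi_j\|>2^{-j/2}\sqrt{72ab\theta}\big)\le2d'e^{-\theta}.
\]
Suppose none of these $J$ events occurs. We have $\|\Psi_J\|\le b$ and $\sum_{j\ge1}2^{-j/2}\sqrt{72}<21$. Descending induction gives $\|\Psi_j-\Psi_J\|\le21\sqrt{ab\theta}\le b$ for all $j$. The case $j=0$ is the claim. \qed

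\section{Proof of Section~\ref{sec:general}}
\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $k$ and write $\lambda=\lambda_k$, $n=n_k^*$, $\bar n=\bar n_k$ and $\delta=\delta(\bar n)\ge\delta(n)$. Rescaling all observations, assume $\sigma_k=1$. Let $z_t=\Sigma^{-1/2}c_t$, so that $\E z_tz_t^\top=I$ and $\|z_t\|^2\le L$. Let $\mathcal T_s$ be the set of rounds in Phase $s$, and put
\[
H_s=\sum_{t\in\mathcal T_s}z_tz_t^\top,\qquad B_s=\sum_{t\in\mathcal T_s:\,k_t=k}z_tz_t^\top,\qquad M_s=\sum_{t\in\mathcal T_s:\,k_t=k}z_t\eta_{k,t}.
\]
With $H=\sum_sH_s$ and $B=\sum_sB_s$, define
\[
S=B-\lambda H,\qquad E_2=B_2-x_kH_2,\qquad E_3=B_3-x'_kH_3,\qquad\Delta=y_k/\lambda-1 .
\]
Fix a unit vector $u$. Let $w=\Sigma^{1/2}G^-\Sigma^{1/2}u/\lambda$, which is a function of $H$, and let $r=u^\top\Sigma^{1/2}(\hat\beta_k-\beta_k)$. We will show that
\begin{equation}\label{eq:goal}
\E r^2\le\E[u^\top w]+C\delta/n .
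\end{equation}
Step 1 gives $\E[u^\top w]\ge1/(2n)$, so \eqref{eq:goal} for all $u$ is the matrix inequality. The regret bound follows by taking traces, since $\|(\sigma_k^2/\lambda_k)_k\|_p=\|\sigma\|_q^2$.

Let $\cF$ be generated by all contexts, the Phase 1 observations and the Phase 2 assignments.

\paragraph{Step 1: a good event.}
Choose $C_1\ge2$ large and then $C_0$ large, so that in particular $m\le n^*_{\min}/100$ and $T_2,T_3\in[0.49T,0.5T]$. Consider the following events.
\begin{enumerate}
\item[(i)] The eigenvalues of $H/T$, $H_2/T_2$ and $H_3/T_3$ lie in $[0.9,1.1]$, and $\|B_1\|\le n$.
\item[(ii)] $|\hat\sigma_{j,1}^2/\sigma_j^2-1|\le0.01$ for all $j$.
\item[(iii)] Each arm $j$ is played at least $n_j^*/3$ times in Phase 2, and $\|E_2\|\le n/10$.
\item[(iv)] $|\hat\sigma_{j,2}^2/\sigma_j^2-1|\le0.01$ for all $j$.
\item[(v)] $\|E_3\|\le n/10$.
\end{enumerate}
Let $\Omega'\in\cF$ be the intersection of (i)--(iii), and $\Omega$ the intersection of all five. Rounding moves entry $j$ by at most $1/T=\lambda_j/n_j^*$. So (ii) gives $x_j/\lambda_j\in[0.97,1.03]$. If (iv) also holds, then $\hat\lambda^{(2)}_j/\lambda_j\in[0.98,1.03]$, the fallback $x'=x$ is not used, and $x'_j/\lambda_j$ and $y_j/\lambda_j$ lie in $[0.8,1.2]$.

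For each event, the probability that it fails while the earlier ones hold is at most $T^{-101}$. For (i) this follows from \eqref{eq:bern}. For (ii) and (iv) it follows from \eqref{eq:hw}, because the assignments of a phase do not depend on its noise, and the degrees of freedom are at least $m-d\ge m/2$ and $n_j^*/3-d\ge n_j^*/4$. For (iii) and (v), condition on all contexts and the earlier phases. Then apply Theorem~\ref{thm:round}(c) with $\theta=110\log T$, taking $A_t=1$, $b=n_j^*$ for the counts and $A_t=z_tz_t^\top$, $b=n$ for $E_s$. Hence $\PP(\Omega^c)\le T^{-100}$.

On (i) we have $G\succeq I$, so $\lambda Hw=u$, $\|w\|\le2/n$ and $u^\top w\ge1/(1.1n)$. On $\Omega'$ we have $\|B_2\|\le n$. On $\Omega$ we have $B_3\succeq(0.8\cdot0.9\cdot0.49-0.1)nI\succeq nI/4$, so the output $\hat\beta_k=0$ is not used.

Every variable integrated below has $L^2$ norm at most $T^{40}$. Indeed $K,L,1/\lambda,1/y_k,\|w\|\le T$ and $|r|\le T^3+3T^2\sum_t|\eta_{k,t}|$. Inserting or removing the indicator of $\Omega$ or $\Omega'$ thus changes an expectation by at most $T^{-10}$. This is negligible against $\delta/n\ge T^{-2}$, and we do it without further comment.

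\paragraph{Step 2: the variance estimates.}
On $\Omega'$ let $\zeta_j=\hat\sigma_{j,2}^2/\sigma_j^2-1$, and let $\zeta_j=0$ elsewhere. Given $\cF$, these variables are independent and centered, and \eqref{eq:hw} gives $\E[\zeta_j^4\mid\cF]\lesssim(n_j^*)^{-2}$. Put
\[
\Delta_0=\frac q2\Big(\zeta_k-\sum_j\lambda_j\zeta_j\Big),\qquad\rho=\frac1n+\zeta_k^2+\sum_j\lambda_j\zeta_j^2 .
\]
By Minkowski's inequality,
\begin{equation}\label{eq:rho}
\E[\Delta_0\mid\cF]=0,\qquad(\E\rho^2)^{1/2}\lesssim\frac1n+\frac KT\lesssim\delta .
\end{equation}
On $\Omega$ we have $|y_k-\hat\lambda_k^{(2)}|\le1/T$ and $\hat\lambda_k^{(2)}/\lambda=(1+\zeta_k)^{q/2}/\sum_j\lambda_j(1+\zeta_j)^{q/2}$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
|\Delta-\Delta_0|+\Delta^2\lesssim\rho\quad\text{on }\Omega .
\end{equation}
The same argument in Phase 1 gives $\E(x_k-\lambda)^2\lesssim\lambda^2/m$.

\paragraph{Step 3: expansion of the error.}
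Let $U_s=w^\top M_s$, $Q=(U_1+U_2)^2-w^\top(B_1+B_2)w$ and $S'=B-y_kH=S-\lambda\Delta H$. On $\Omega$, the definition of $\hat\beta_k$ gives
\[
(1+\Delta)r=U_1+U_2+w^\top(B_3-S')B_3^{-1}M_3 .
\]
Let $\E_3$ denote expectation over the Phase 3 noise. Only $M_3$ depends on this noise, and it is centered with covariance $B_3$. Using $B-2S'=(1+2\Delta)\lambda H-S$ and $S'w=Sw-\Delta u$, we get
\[
(1+\Delta)^2\,\E_3r^2=(1+2\Delta)u^\top w-w^\top Sw+Q+\|B_3^{-1/2}(Sw-\Delta u)\|^2 .
\]
Divide by $(1+\Delta)^2\ge1+2\Delta$. We have $(1+\Delta)^{-2}=1-2\Delta+O(\Delta^2)$ and $|\Delta\,w^\top Sw|\le(\Delta^2+\|Sw\|^2)/n$. With \eqref{eq:taylor}, it follows that on $\Omega$
\begin{equation}\label{eq:expand}
\E_3r^2\le u^\top w-w^\top Sw+\frac Cn\big(\|Sw\|^2+\rho\big)+(1-2\Delta_0)Q+C\rho|Q| .
\end{equation}

\paragraph{Step 4: the imbalance.}
We show that
\begin{equation}\label{eq:S}
\E\|Sw\|^2\lesssim\delta,\qquad|\E[w^\top Sw]|\lesssim\delta/n .
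\end{equation}
Let $\bar x=(n-m)/(T-Km)$. The definition of $y$ gives $x_k'=\bar x-(T_2/T_3)(x_k-\bar x)+n\Delta/T_3$. Hence
\[
S=D_1+D_2+E_2+E_3+n\Delta H_3/T_3,
\]
where
\[
D_1=B_1-\lambda H_1+(\bar x-\lambda)(H_2+H_3),\qquad D_2=(x_k-\bar x)\Big(H_2-\frac{T_2}{T_3}H_3\Big).
\]

\emph{The terms $D_1,D_2$.} Each has the form $\sum_ta_tz_tz_t^\top$ with $\sum_ta_t=0$. If $A_1,\dots,A_N$ is a uniformly random ordering of fixed symmetric matrices with average $\bar A$, and $\sum_ta_t=0$, then $D=\sum_ta_tA_t$ satisfies
\[
\E D=0,\qquad\E D^2=\frac{\sum_ta_t^2}{N-1}\sum_t(A_t-\bar A)^2\preceq\frac{\sum_ta_t^2}{N-1}\sum_tA_t^2 .
\]
Apply this to $D_1$ given the multiset of all contexts, and to $D_2$ given the Phase 1 data and the multiset of later contexts. In both cases $w$ and the coefficients are fixed, and $\sum_tA_t^2\preceq LH$. So $\E[w^\top D_iw]=0$ and $\E\|D_iw\|^2\lesssim Ln^{-2}\,\E\sum_ta_t^2$.

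Since $\bar x-\lambda=m(\lambda K-1)/(T-Km)$, we have $T(\bar x-\lambda)^2\lesssim m(1+K\lambda^2)$. With Step 2, this gives $\E\sum_ta_t^2\lesssim m(1+K\lambda^2)+T\lambda^2/m$ in both cases. Therefore
\[
\E\|D_iw\|^2\lesssim\frac{mL}{\bar n^2}+\frac L{mT}\lesssim\frac{L^2}{\bar n^2}+\frac{L\log T}{\bar n^2}+\frac1T\lesssim\delta,
\]
where the last step uses $\bar n\ge L\log T$.

\emph{The terms $E_2,E_3$.} Condition on all contexts and the earlier phases. By Theorem~\ref{thm:round}, $E_s$ is centered. The $i$-th coordinate of $E_sw$ is $\langle\Sigma^{-1/2}e_iw^\top\Sigma^{-1/2},\sum_t\xi_tc_tc_t^\top\rangle$. So part (a) bounds the conditional mean of $\|E_sw\|^2$ by $12dL^2\|w\|^2$. Part (b), applied to each coordinate, bounds it by $18x_kL\,w^\top H_2w$ for $s=2$, and by $18x'_kL\,w^\top H_3w$ for $s=3$. Hence
\[
\E\|E_sw\|^2\lesssim\min\{L/n,\ dL^2/n^2\}\le\delta .
\]

\emph{The last term.} On $\Omega$ we have $\|n\Delta H_3w/T_3\|^2\lesssim\rho$. The factor $nw^\top H_3w/T_3$ is $\cF$-measurable and is $O(1/n)$ on $\Omega'$. By \eqref{eq:rho} and \eqref{eq:taylor}, its product with $\Delta$ has expectation $O(\delta/n)$. This proves \eqref{eq:S}.

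\paragraph{Step 5: dependence between noise and allocation.}
Write $Q=Q_1+Q_2+2U_1U_2$ with $Q_s=U_s^2-w^\top B_sw$. Given the contexts, $U_1$ and $Q_1$ are centered. Given $\cF$, so are $U_2$ and $Q_2$. Hence $\E Q=0$. Under the same conditionings, $U_s$ is subgaussian with variance proxy $\kappa^2w^\top B_sw$. So $\E Q^2\lesssim n^{-2}$, and \eqref{eq:rho} gives $\E[\rho|Q|]\lesssim\delta/n$.

It remains to bound $\E[\Delta_0Q]$. Given $\cF$, the variables $U_1,Q_1$ are fixed, and $\zeta_j$ is independent of $U_2$ for $j\ne k$. Thus
\[
\E[\Delta_0Q]=\tfrac q2(1-\lambda)\,\E[\zeta_kQ_2+2U_1\zeta_kU_2].
\]
Work on $\Omega'$, and let $t$ range over the Phase 2 rounds of arm $k$. Let $\eta$ be their noise vector and $\Pi$ the residual projection, of rank $\nu\ge n/4$. Then $\zeta_k=\eta^\top\Pi\eta/\nu-1$ and $U_2=a^\top\eta$, where $a_t=w^\top z_t$ and $\Pi a=0$. Write $\mu_3,\mu_4$ for the third and fourth moments of the noise. Expanding the products gives
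\[
\E[\zeta_kQ_2\mid\cF]=\frac{\mu_4-3}\nu\sum_t\Pi_{tt}a_t^2=O(n^{-2}),\qquad
\E[\zeta_kU_2\mid\cF]=\mu_3\,w^\top\hat z,\quad\hat z=\frac1\nu\sum_t\Pi_{tt}z_t .
\]
Let $\bar z=\E z_1$, so that $\|\bar z\|\le1$. Since $\E[U_1w^\top\bar z]=0$, we may replace $\hat z$ by $\hat z-\bar z$. Now
\[
\nu(\hat z-\bar z)=\sum_t(z_t-\bar z)-\sum_t(1-\Pi_{tt})(z_t-\bar z).
\]
The first sum equals $\sum_{t\in\mathcal T_2}(x_k+\xi_t)(z_t-\bar z)$. Its second moment is $O(nd)$, by Theorem~\ref{thm:round}(b) and because $x_k$ is independent of the Phase 2 contexts. The numbers $1-\Pi_{tt}$ lie in $[0,1]$ and sum to at most $d$, so the second sum has norm at most $\sqrt{d\|B_2\|}+d\le2\sqrt{nd}$. Hence $\E[\|\hat z-\bar z\|^2\one_{\Omega'}]\lesssim d/n$.

Next, $\E\|B_1\|\le m+\E\|B_1-mI\|_F\le m+\sqrt{mdL}\lesssim L^2+\log T$, and $\|B_1\|\le n$ on (i). So $\E U_1^2\lesssim b/n^2$ with $b=\min\{n,L^2+\log T\}$. Note that $db/n\le1+\min\{L,dL^2/n\}\le n\delta$ and $n\delta\ge1$. By the Cauchy--Schwarz inequality,
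\[
\big|\E[U_1w^\top(\hat z-\bar z)\one_{\Omega'}]\big|\lesssim n^{-2}\sqrt{db/n}\le\delta/n .
\]
Thus $|\E[\Delta_0Q]|\lesssim\delta/n$. Taking expectations in \eqref{eq:expand} and using \eqref{eq:rho} and \eqref{eq:S} proves \eqref{eq:goal}.

In the blind version, $\E\xi_t=0$ and parts (b) and (c) of Theorem~\ref{thm:round} still hold, since they are valid for any input. Part (a) was used only for the bound $dL^2/n^2$ in Step 4. So the proof goes through with $\delta=2L/\bar n$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}
Replace $c_t$ by $\sqrt{2/L}\,\Sigma_0^{-1/2}c_t$ and $\beta_k$ by $\sqrt{L/2}\,\Sigma_0^{1/2}\beta_k$. By \eqref{eq:hw}, all the new contexts lie in the unit ball with probability at least $1-T^{-100}$. Conditionally on this event they are i.i.d., and Assumption~\ref{ass} holds. Run Algorithm~\ref{alg:main}, and return zero if some context falls outside the ball. The exceptional event contributes at most $\sigma_k^2T^{-96}$ to the error. By Theorem~\ref{thm:upper}, its complement contributes at most $(1+C\delta(n^*_{\min}))\|\sigma\|_2^2\,\E\Tr(\Sigma_0G^{-1})$, with $G$ in the original coordinates. The mean of the inverse Wishart law gives $\E\Tr(\Sigma_0G^{-1})=d/(T-d-1)$. \qed

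\section{Proof of Section~\ref{sec:lower}}
All laws in Theorem~\ref{thm:lower} are supported in the unit ball and satisfy $I/L\preceq\Sigma\preceq2I/L$. By \eqref{eq:bern}, the event
\[
\cE=\Big\{\frac T{2L}I\preceq G\preceq\frac{3T}LI\Big\}
\]
has probability at least $1-T^{-100}$. In particular $dL/(4T)\le h\le3dL/T$.

We use the following priors. Let $K'=\lfloor K/2\rfloor$, and let $\theta_2,\theta_4,\dots,\theta_{2K'}$ be random variables in $[-1/4,1/4]$, to be specified. Put $\theta_{2i-1}=-\theta_{2i}$, and $\theta_K=0$ if $K$ is odd. Set $\sigma_k=\frac32(1+\theta_k)^{1/q}\in[1,2]$, so that $\lambda_k=(1+\theta_k)/K$. Independently, let the $\beta_k$ be i.i.d.\ $\mathcal N(0,T^4I)$. Define
\[
V_k=G_k+\lambda_kT^{-3}I,\qquad V=\sum_kV_k,\qquad S_k=V_k-\lambda_kV=G_k-\lambda_kG,
\]
and let $W_k=\Tr(S_kV_k^{-1}S_k)\ge0$ and $W=\sum_kW_k$. On $\cE$ we have $\|V\|\le4T/L$. Expectations now include the priors.

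\subsection{Reduction to Imbalance}
\begin{lemma}\label{lem:red}
Every policy, even one shown all contexts in advance, satisfies
\[
\Reg^*(\pi,P)\ge\frac L{48dT}\,\E[W\one_\cE]-2T^{-3}.
\]
\end{lemma}
\begin{proof}
We may project the estimates onto the ball of radius $T^3$, since this does not increase $\Reg^*$. The prior probability that some $\beta_k$ lies outside this ball is at most $2Kde^{-T/2}$. Average \eqref{eq:holder} over the priors, and bound the contribution of that event by the Cauchy--Schwarz inequality. This gives
\[
1+\Reg^*(\pi,P)\ge\frac1h\,\E\sum_k\frac{\lambda_k^2}{\sigma_k^2}\|\hat\beta_k-\beta_k\|^2-T^{-3}.
\]
The probabilities with which the policy chooses arms, given the history, do not involve $\beta$. So given $\sigma$ and the data, $\beta_k$ is Gaussian with covariance $\sigma_k^2(G_k+\sigma_k^2T^{-4}I)^{-1}$. This is $\succeq\sigma_k^2V_k^{-1}$, because $T\ge16K$. The expectation above is therefore at least $\E\sum_k\lambda_k^2\Tr V_k^{-1}$. Now apply \eqref{eq:identity}, together with $\Tr V^{-1}\ge(1-T^{-3})\Tr G^-$ and the bounds on $h$ and $\|V\|$.
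\end{proof}

Each rate in Theorem~\ref{thm:lower} is at least $T^{-2}$, so the term $2T^{-3}$ is absorbed. The lower bounds for $W$ derived below are at most $T^{10}$ in absolute value. Events of probability $O(T^{-100})$ can therefore be ignored when we take their expectations.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
Let $\theta_{2i}=\omega_i\tau$, with independent uniform signs $\omega_i$ and $\tau=\tau_0\sqrt{K/T}$ for a small absolute constant $\tau_0$. Consider the statistic $\tilde\lambda_k=\Tr G_k/\Tr G$, set to $1/K$ if $G=0$. Two applications of the Cauchy--Schwarz inequality give, on $\cE$,
\[
W\ge\sum_k\frac{(\Tr S_k)^2}{\Tr V_k}\ge\frac{(\sum_k|\Tr S_k|)^2}{\Tr V}\ge\frac{dT}{4L}\|\tilde\lambda-\lambda\|_1^2 .
\]
Fix $\beta$. Flipping $\omega_i$ changes the variances of arms $2i-1$ and $2i$ by factors $1+O(\tau)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the data is at most $C\tau^2$ times the expected number of pulls of these arms. Its average over $i$ and $\omega$ is at most $C\tau^2T/K'\le1/2$.

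By Pinsker's inequality, the average total variation distance is at most $1/2$. So the sign of $\tilde\lambda_{2i}-1/K$ differs from $\omega_i$ with average probability at least $1/4$, and in that case $|\tilde\lambda_{2i}-\lambda_{2i}|\ge\tau/K$. Hence $\E\|\tilde\lambda-\lambda\|_1\ge K'\tau/(4K)\ge\tau/12$. Jensen's inequality gives $\E[W\one_\cE]\gtrsim dK/L$, and Lemma~\ref{lem:red} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Let all $\theta_{2i}$ equal one uniform variable on $[0,1/4]$. For $i\ne j$, let $N_{ij}$ count the rounds with context $(e_i+e_j)/2$, and let $N_{ij}^k$ count those assigned to arm $k$. Then
\[
S_k(i,j)=\tfrac14(N_{ij}^k-\lambda_kN_{ij}),\qquad G_k(i,i)\ge\tfrac14\sum_{j\ne i}N^k_{ij}.
\]
Every context has at most two nonzero entries, so $V_k\preceq2\operatorname{diag}(V_k)$. Therefore
\[
W_k\ge\frac12\sum_ir_{k,i},\qquad r_{k,i}=\frac{\sum_jS_k(i,j)^2}{V_k(i,i)} .
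\]
Put $f(a,x)=\min\{(a-x)^2,a+x\}$ and $F_{k,i}=\sum_{j\ne i}f(N^k_{ij},\lambda_kN_{ij})$. Let $b=5T/(KL)\ge1$, so that $\lambda_kV(i,i)\le b$ on $\cE$. If $V_k(i,i)\le2b$, then $r_{k,i}\ge F_{k,i}/(32b)$. Otherwise $S_k(i,i)\ge V_k(i,i)/2$ and $F_{k,i}\le4(V_k(i,i)+b)\le6V_k(i,i)$, so $r_{k,i}\ge F_{k,i}/24$. Thus, on $\cE$,
\[
W\ge\frac1{64b}\sum_{i\ne j}\Phi(N_{ij}),\qquad\Phi(N)=\min\Big\{\sum_kf(a_k,\lambda_kN):\ a_k\in\mathbb Z_{\ge0},\ \sum_ka_k=N\Big\}.
\]
The right side does not depend on the policy.

We claim that $\E\Phi(N)\gtrsim\min\{N,K\}$ for each fixed $N$. If $N<K/4$, then $\lambda_kN\le1/2$, so $f(a_k,\lambda_kN)\ge a_k/4$ and $\Phi(N)\ge N/4$. If $N\ge K/4$, then each $\lambda_{2i}N$ is uniform on an interval of length at least $1/16$. Since $f(a,x)\ge\operatorname{dist}(x,\mathbb Z)^2$, we get $\E\Phi(N)\gtrsim K'\gtrsim K$.

The count $N_{ij}$ is binomial with mean $\mu=4T/(dL)$ and is independent of $\theta$. It satisfies
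\[
\E\min\{N_{ij},K\}\ge K\big(1-\E e^{-N_{ij}/K}\big)\ge K\big(1-e^{-\mu/(2K)}\big)\gtrsim\min\{\mu,K\}.
\]
Hence $\E[W\one_\cE]\gtrsim(KLd^2/T)\min\{T/(dL),K\}$, and Lemma~\ref{lem:red} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}
Take $\theta=0$, $n=T/K$ and $b=4n/L$. By Lemma~\ref{lem:red} it suffices to show $\E[W_k\one_\cE]\gtrsim d$ for each $k$. On $\cE$, every symmetric $M$ with $\|M\|\le1/2$ satisfies
\begin{equation}\label{eq:dual}
W_k\ge\langle S_k,M\rangle-\tfrac b2\|M\|_F^2 .
\end{equation}
Indeed $V_k\preceq S_k+bI$, so $W_k\ge\sum_is_i^2/(b+|s_i|)$, where the $s_i$ are the eigenvalues of $S_k$. For $|a|\le1/2$,
\[
\frac{s^2}{b+|s|}\ge\min\Big\{\frac{s^2}{2b},\frac{|s|}2\Big\}\ge sa-\frac{ba^2}2 .
\]
Taking for $a$ the diagonal entries of $M$ in an eigenbasis of $S_k$ gives \eqref{eq:dual}.

Let $Y_t=c_tc_t^\top-\alpha_t\Sigma$ with $\alpha_t=c_t^\top\Sigma c_t/\|\Sigma\|_F^2$. Since $\E\alpha_t=1$ and $0\preceq\alpha_t\Sigma\preceq I$,
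\[
\E Y_t=0,\qquad\langle Y_t,\Sigma\rangle=0,\qquad\|Y_t\|\le1,\qquad\E Y_t^2\preceq4\Sigma .
\]
For $P_0$ we have $\|\Sigma\|^2/\|\Sigma\|_F^2=4/(d+3)\le4/5$, so $\|Y_t\|_F^2\ge\|c_t\|^4/5$. Therefore
\[
v:=\E\|Y_t\|_F^2=\E\langle c_tc_t^\top,Y_t\rangle\ge\frac d{10L}.
\]

Let $\nu=\lfloor n/20\rfloor$, and let $\chi_t$ indicate that round $t$ is one of the first $\nu$ pulls of arm $k$. Put $Z=\sum_t\chi_tY_t$ and $\bar\nu=\E\sum_t\chi_t$. As the policy is blind, the contexts of these pulls form an initial segment of an i.i.d.\ sequence. Apply \eqref{eq:bern} with a union bound over the length of the segment. With probability at least $1-T^{-100}$,
\begin{equation}\label{eq:stack}
\|Z\|\le b,\qquad\sum_t\chi_tc_tc_t^\top\preceq\frac{3\nu}LI .
\end{equation}

The sum $Z$ is a martingale, so $\E\|Z\|_F^2=v\bar\nu$. Next expand $\E\langle S_k,Z\rangle$, using $S_k=\sum_s(\one\{k_s=k\}-1/K)c_sc_s^\top$. Terms with $s<t$ vanish because $Y_t$ is centered. Terms with $s>t$ vanish because $c_sc_s^\top$ has mean $\Sigma$ given the past and $k_s$, and $\langle Y_t,\Sigma\rangle=0$. Thus $\E\langle S_k,Z\rangle=(1-1/K)v\bar\nu\ge v\bar\nu/2$.

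If $\bar\nu\ge\nu/2$, take $M=Z/(2b)$ in \eqref{eq:dual}. The right side has mean at least $v\bar\nu/(8b)\gtrsim d$, as required.

If $\bar\nu<\nu/2$, then with probability at least $1/3$ arm $k$ has fewer than $\nu$ pulls and both $\cE$ and \eqref{eq:stack} hold. In that case $S_k\preceq(3\nu/L-n/(2L))I\preceq-0.35(n/L)I$. Taking $M=-I/16$ in \eqref{eq:dual} gives $W_k\ge dn/(100L)\gtrsim d$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(d)}
Take $\theta=0$. Let $Y_t$ be the off-diagonal part of $Lc_tc_t^\top$, and let $D=d(d-1)/2\ge6$. By independence of the coordinates, $\E\|Y_t\|_F^2=2D$, and $\E\langle A,Y_t\rangle^2=2\|A\|_F^2$ for every symmetric $A$ with zero diagonal. Put
\[
Z_{t,k}=\sum_{s\le t}\big(\one\{k_s=k\}-1/K\big)Y_s,\qquad\gamma=1-\frac1K,\qquad a_t=\frac1{2\gamma}\,\E\sum_k\|Z_{t,k}\|_F^2 .
\]
Whichever arm is chosen in round $t+1$, the vector $e_{k_{t+1}}-\one/K$ has squared norm $\gamma$. So
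\[
\sum_k\|Z_{t+1,k}\|_F^2\ge\sum_k\|Z_{t,k}\|_F^2-2\Big(\gamma\sum_k\langle Z_{t,k},Y_{t+1}\rangle^2\Big)^{1/2}+\gamma\|Y_{t+1}\|_F^2 .
\]
Since $Y_{t+1}$ is independent of the past, Jensen's inequality gives
\[
a_{t+1}\ge a_t-2\sqrt{a_t}+D .
\]
If $a_t\le D^2/16$, then $a_{t+1}\ge a_t+D/2$. Otherwise $a_{t+1}\ge D^2/16$, because $a-2\sqrt a$ is increasing for $a\ge1$. Hence $a_T\ge\min\{TD/2,D^2/16\}$.

The off-diagonal part of $S_k$ is $Z_{T,k}/L$, and $V_k\preceq V$. So $W\ge\sum_k\|Z_{T,k}\|_F^2/(4LT)$ on $\cE$. This gives $\E[W\one_\cE]\gtrsim\min\{Td^2,d^4\}/(LT)$, and Lemma~\ref{lem:red} completes the proof. \qed

\end{document}
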